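\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\ahut}{\widehat a}
\newcommand{\db}{\bar\partial}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title[A resolvent characterisation of admissibility]{A resolvent
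characterisation of admissible finite-rank observations for Volterra systems
under a numerical range condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider well-posed Volterra systems on a Hilbert space with a scalar kernel
$a$ and finite-dimensional output, assuming that $1/\ahut$ avoids an unbounded
closed convex set containing the numerical range and the spectrum of $A$.
Finite-time admissibility of $C$ is characterised by one nonlinear inequality
for the function $\norm{CR(z,A)}$. Normality, parabolicity and regularity of the
kernel are not required. The criterion is evaluated for an equation of
distributed order. For a certain continuous kernel of positive type, we show
that no pointwise resolvent bound can replace it.
\end{abstract}

\maketitle

\section{Introduction}

We study the observed Volterra equation
\begin{equation}\label{eq:V}\tag{V}
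 x(t)=x_0+\int_0^t a(t-s)Ax(s)\,ds,\qquad y(t)=Cx(t).
\end{equation}
The operator $A$ is closed and densely defined on a complex Hilbert space $X$,
and $C:\cD(A)\to Y$ is bounded for the graph norm. The Laplace integral
$\ahut(\la)$ of $a\in L^1_{\rm loc}(\RR_+)$ converges absolutely for
$\Re\la>\eta_0\ge0$. Throughout, \eqref{eq:V} is assumed to be well-posed in the
sense that it has an exponentially bounded solution family $(S(t))_{t\ge0}$, see
Pr\"uss \cite{Pruess}. With $\ph=1/\ahut$ and $R(z,A)=(z-A)^{-1}$, the Laplace
transform of $S$ is
\[
 H(\la)=\frac{\ph(\la)}{\la}\,R(\ph(\la),A).
\]

\begin{definition}
The operator $C$ is \emph{finite-time admissible} if, for some $M,\eta>0$, one
has $\norm{CS(\cdot)x}_{L^2(0,t;Y)}\le Me^{\eta t}\norm x$ for all $t>0$ and
$x\in\cD(A)$.
\end{definition}

The basic question is whether this property can be read off from the size of
$CR(z,A)$. For $a\equiv1$, contraction semigroups and $\dim Y<\infty$, Jacob and
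Partington \cite{JP01} proved the Weiss conjecture: admissibility amounts to
boundedness of $\Re z\,\norm{CR(z,A)}^2$ on a right half-plane. They extended
this to kernels $a=1+1*k$ with $k\in W^{1,2}(\RR_+)$ in \cite{JP07}. For kernels
of fractional type and diagonal $A$, Haak, Jacob, Partington and Pott
\cite{HJPP} gave a necessary Carleson condition and a stronger sufficient one.
Haak and Jacob \cite{HJ}, whose paper is our starting point, treated $1$-regular
kernels. They showed that admissibility passes from an exponentially stable
semigroup to \eqref{eq:V} if the kernel is sectorial of angle less than $\pi/2$,
and that a resolvent bound with an additional logarithmic factor is sufficient.
Bounit and Fadili \cite{BF} considered $L^1$-admissibility.

We answer the question for $\dim Y<\infty$ under the following hypothesis.

\medskip\noindent
(H)\quad \emph{There is an unbounded closed convex set $K\subsetneq\CC$ that
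contains the spectrum and the numerical range of $A$, such that
$\ahut(\la)\neq0$ and $\ph(\la)\in\Omega:=\CC\setminus K$ for $\Re\la>\eta_0$.}
\medskip

If $K$ is the left half-plane, (H) allows every contraction semigroup and every
kernel of positive type, that is, with $\Re\ahut>0$. If $K$ is a sector, it
allows m-sectorial $-A$, including the non-parabolic limit case in which the
angles of the numerical range and of the kernel add up to $\pi$. The half-line
$(-\infty,0]$ and parabolic regions occur for viscoelastic and wave equations.

Put
\[
 \delta(z)=\operatorname{dist}(z,K),\qquad u(z)=\delta(z)\norm{CR(z,A)}^2,
\]
fix $\eta>\eta_0$ and write $\la=\eta+iy$. Our main result,
Theorem~\ref{thm:main}, says that under (H) and for $\dim Y<\infty$, the operator
$C$ is finite-time admissible if and only if there is a constant $M$ with
\begin{equation}\label{eq:R}\tag{R}
 \int_\RR\biggl(\frac{u(z)+u(\ph(\la))}{\delta(z)+|z-\ph(\la)|}\biggr)^{2}
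 \frac{dy}{|\la\ahut(\la)|^2}\le M\norm{CR(z,A)}^2,\qquad z\in\Omega .
\end{equation}
The term $u(z)$ gives a pointwise bound of Weiss type. The term $u(\ph(\la))$ is
redundant for $a\equiv1$, but not in general: we construct a continuous kernel of
positive type for which admissibility is not equivalent to any pointwise bound on
$\norm{CR(z,A)}$. Nothing is claimed for $\dim Y=\infty$, where the Weiss
conjecture itself fails \cite{JPP}.

For normal $A$, admissibility is a two-weight inequality for the Cauchy
transform. When one measure lives on a line and the other on an adjacent
half-plane, Lacey, Sawyer, Shen, Uriarte-Tuero and Wick \cite{LSSUW}
characterised such inequalities by an $A_2$ condition and two tests on the
singular integral. Condition \eqref{eq:R} contains only positive quantities and
needs no spectral measure. Its form resembles the pointwise criterion of Maz'ya
and Verbitsky \cite{MV} for trace inequalities.

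The proof rests on the fact that, for scalar $C$, the function
$\norm{CR(z,A)}^2$ is a supersolution of
$\operatorname{div}(\delta^2\nabla\,\cdot\,)$. This comes from a refinement of
the positivity of the operator-valued double layer kernel used by B.~and
F.~Delyon \cite{DD}. We combine it with the Bellman function of the Carleson
embedding theorem \cite{NTV} and a variant of Uchiyama's lemma, see \cite{PTW}.
The kernel enters through the counting function of $\ph$, as in the theory of
composition operators \cite{Shapiro,LM}.

Section~2 contains the estimates that do not involve the kernel. The
characterisation and two comparison principles are proved in Section~3, and
Section~4 treats examples. We write $\lesssim$ and $\approx$ for estimates up to
constants. These are absolute in Section~2. Afterwards they may depend on the
system and on $\eta$, but never on the vector $x$.

\section{Resolvent estimates outside the numerical range}

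In this section $A$ and $K$ are as in (H), $Y=\CC$ and $C\ne0$. Area measure is
denoted by $m$. For $z\in\Omega$ let $\xi(z)$ be the nearest point of $K$, let
$n(z)=(z-\xi(z))/\delta(z)$, and let $D_z$ be the disc of radius $\delta(z)/2$
about $z$. The function $\delta$ is convex and locally $C^{1,1}$ in $\Omega$,
with $n=2\db\delta$, and the map $\delta n$ is $1$-Lipschitz. Put
$\kappa=\Delta\delta$. Almost everywhere, $\delta n$ has Jacobian $\delta\kappa$
and
\[
 0\le\kappa\le1/\delta,\qquad \partial n=\kappa/2,\qquad
 \partial\bar n=-\kappa\bar n^2/2 .
\]
We use the operator
\[
 Lf=\operatorname{div}(\delta^2\nabla f)
 =4\delta^2\partial\db f+2\delta(n\partial+\bar n\db)f
 =\delta\,\Delta(\delta f)-\kappa\,\delta f .
\]

Write $R=R(z)=R(z,A)$ and define $r(z)\in X$ by $CR(z)=\ip{\,\cdot\,,r(z)}$.
For fixed $x\in X$ set
\[
 F=CRx,\quad p=\norm{R^*x}^2,\quad q=\norm r^2,\quad
 \gamma=\ip{R^*x,r},\quad g=\delta\gamma .
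\]
Thus $q>0$ and $u=\delta q$. For a positive Borel measure $\tau$ on $\Omega$
define
\[
 P\tau(z)=\int E(z,w)\,d\tau(w),\qquad
 E(z,w)=\frac1{\delta(w)^2+|z-\xi(w)|^2}\approx\frac1{(\delta(z)+|z-w|)^2},
\]
and
\[
 \cA(\tau)=\sup_{\norm x\le1}\int|F|^2d\tau,\qquad
 \cW(\tau)=\sup_\Omega\,\delta^2q\,P\tau,\qquad
 \cQ(\tau)=\sup_\Omega\frac{P(u^2\tau)}{q}.
\]
The next proposition collects what we need.

\begin{proposition}\label{prop:main}
For every positive Borel measure $\tau$ on $\Omega$ and every $x\in X$,
\begin{enumerate}
\item $\cW(\tau)+\cQ(\tau)\lesssim\cA(\tau)$,
\item $\int|g|^2d\tau\lesssim\cQ(\tau)\norm x^2$,
\item $\int\bigl(|\partial g-\frac n2F'|^2+|\gamma L\gamma|\bigr)\,
 \delta^2P\tau\,dm\lesssim\cW(\tau)\norm x^2$,
\item $\int\bigl(\norm{Rx}^2+\norm{R^*x}^2\bigr)d\tau
 \lesssim(\sup_\Omega P\tau)\norm x^2$.
\end{enumerate}
\end{proposition}

Part (d) is a column version of the numerical range inequalities in
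\cite{DD,CP}; we include a short proof. We prepare the proposition by five
lemmas, in which
\[
 V=\Re(nR)-\delta RR^*,\qquad U=\Im(nR),\qquad v=\ip{Vx,x}.
\]
The operator $B=\bar n(\xi-A)$ is m-accretive and $nR=(\delta+B)^{-1}$, so
$\norm R\le1/\delta$. The resolvent identity gives
\begin{equation}\label{eq:res}
 r(z)-r(w)=(\bar w-\bar z)R(w)^*r(z),\qquad
 \delta(w)^2q(w)\le(\delta(w)+|w-z|)^2q(z).
\end{equation}
Both $y=r$ and $y=R^*x$ satisfy $\partial y=0$ and $\db y=-R^*y$. Hence
$\delta|\nabla p|\le2p$ and $\delta|\nabla q|\le2q$. In particular, $p$ and $q$
are comparable on $D_w$ to their values at $w$.

\begin{lemma}\label{lem:id}
We have $0\le V\le1/\delta$. If $y_1,y_2$ are linear combinations of $R^*x$ and
$r$ with constant coefficients, then $L\ip{y_1,y_2}=-4\delta\ip{Vy_1,y_2}$.
Consequently
\begin{equation}\label{eq:super}
 Lp\le0,\qquad 0\le-Lq\le4q,\qquad |L\gamma|^2\le Lp\,Lq .
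\end{equation}
Moreover,
\begin{equation}\label{eq:first}
 \partial g-\tfrac n2F'=\ip{Vx,r},\qquad
 \partial V=-RV+\tfrac i2\kappa\bar nU .
\end{equation}
\end{lemma}

\begin{proof}
With $y=(\delta+B^*)^{-1}x$ we have $v=\Re\ip{B^*y,y}\ge0$. The upper bound
follows from $V\le\Re(nR)$. Applying $\partial$, $\db$ and $\partial\db$ to
$\ip{y_1,y_2}$ gives $-\ip{Ry_1,y_2}$, $-\ip{R^*y_1,y_2}$ and
$\ip{RR^*y_1,y_2}$, respectively. This proves the formula for $L$. Since
$F'=-\ip{Rx,r}$, it also gives
\[
 \partial g=\ip{(\tfrac{\bar n}2R^*-\delta RR^*)x,r}=\ip{Vx,r}+\tfrac n2F'.
\]
Finally,
$\partial V=\frac\kappa4(R-\bar n^2R^*)-\frac n2R^2-\frac{\bar n}2RR^*
+\delta R^2R^*$, which is the last assertion.
\end{proof}

\begin{lemma}\label{lem:pot}
If $P\tau$ is finite, then it is smooth, $\delta|\nabla P\tau|\le2P\tau$ and
$LP\tau\le0$. For measurable $f\ge0$,
\[
 \int\frac1{\delta(w)^2}\int_{D_w}f\,dm\,d\tau(w)\lesssim\int f\,(-LP\tau)\,dm .
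\]
\end{lemma}

\begin{proof}
The $z$-derivatives of $E$ of order $j$ are $O(E/\delta(z)^j)$, and
$\delta|\nabla E|\le2E$. So we may differentiate under the integral. Fix $w$ and
put $h(z)=|z-\xi(w)|^{-2}$. Lemma~\ref{lem:id} for the scalar operator $\xi(w)$
shows $Lh\le0$. Now $E=h/(1+\delta(w)^2h)$ is an increasing concave function of
$h$, and $|\nabla h|^2=4h^3$. The chain rule yields
$-LE\ge8\delta(z)^2\delta(w)^2E^3$. On $D_w$ this is $\gtrsim\delta(w)^{-2}$.
\end{proof}

\begin{lemma}\label{lem:cut}
There are $C^{1,1}$ functions $0\le\chi_\eps\le1$ with compact support in
$\Omega$, equal to $1$ on any given compact set for small $\eps$, such that
$e_\eps=\delta|\nabla\chi_\eps|+\delta^2|\Delta\chi_\eps|$ satisfies
\[
 e_\eps\lesssim1,\qquad \int(p+v/\delta)\,e_\eps\,dm\lesssim\norm x^2 .
\]
If $f$ is smooth, $0\le f\le p$ and $Lf\le0$, then
$\int(-Lf)\,dm\lesssim\norm x^2$.
\end{lemma}

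\begin{proof}
We first show that
\begin{equation}\label{eq:layer}
 \int_{\eps\le\delta\le2\eps}(p+v/\delta)\,dm\lesssim\norm x^2,\qquad\eps>0 .
\end{equation}
By Fatou's lemma we may assume $x\in\cD(A)$. The function $\Phi=\ip{Rx,x}$ is
holomorphic, $\Re(n\Phi)=\delta p+v$, and $z\Phi(z)=\norm x^2+\ip{RAx,x}$. Let
$\vartheta$ be smooth and nondecreasing with values in $[0,1]$, vanishing on
$[0,\eps/2]$, and with $\vartheta'\ge1/(4\eps)$ on $[\eps,2\eps]$. Fix a smooth
$\alpha:\RR_+\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. From
$\int\Phi\,\db[\vartheta(\delta)\alpha(|z|/T)]\,dm=0$ we obtain
\[
 \int(\delta p+v)\vartheta'(\delta)\alpha(|z|/T)\,dm\lesssim
 \frac1{T^2}\int_{|z|<2T,\ \delta>\eps/2}
 \Bigl(\norm x^2+\frac{\norm{Ax}\norm x}\delta\Bigr)dm .
\]
Each level set of $\delta$ bounds a convex set, so its part in $\{|z|<2T\}$ has
length at most $4\pi T$. By the coarea formula the term containing $Ax$ is
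$O(T^{-1}\log T)$. Letting $T\to\infty$ proves \eqref{eq:layer}.

For $\eps<1/2$ put
$\chi_\eps=(1-\alpha(\delta/\eps))\,\alpha(\eps\delta)\,\alpha(\eps^2|z|)$. Then
\[
 e_\eps\lesssim 1_{\{\eps\le\delta\le2\eps\}}+1_{\{1/\eps\le\delta\le2/\eps\}}
 +\eps\,1_{\{\eps\le\delta\le2/\eps\}} .
\]
The last set is covered by $O(\log(1/\eps))$ layers, so \eqref{eq:layer} gives
the first assertion. The second follows from
$\int\chi_\eps(-Lf)\,dm=-\int fL\chi_\eps\,dm\le2\int pe_\eps\,dm$.
\end{proof}

\begin{lemma}\label{lem:bell}
If $h$ is smooth, $0\le h\le q$ and $Lh\le0$, then
$\int|\gamma/q|^2(-Lh)\,dm\lesssim\norm x^2$.
\end{lemma}

\begin{proof}
For $c\in\CC$ let $f_c=\norm{R^*x-cr}^2+|c|^2h$. By Lemma~\ref{lem:id},
$Lf_c\le|c|^2Lh$. Consider
\[
 f=\min_cf_c=p-\frac{|\gamma|^2}{q+h},
\]
which is smooth and satisfies $0\le f\le p$. Given $z$, take the minimiser
$c=\gamma(z)/(q(z)+h(z))$. Then $f_c-f$ has a minimum at $z$, so at this point
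$Lf\le Lf_c\le\frac14|\gamma/q|^2Lh$. Now apply Lemma~\ref{lem:cut}.
\end{proof}

The last lemma controls the terms caused by the curvature of $\partial K$.

\begin{lemma}\label{lem:ray}
$\int\kappa\,\bigl(v+|\ip{Ux,x}|+\delta|\ip{RUx,x}|\bigr)\,dm\lesssim\norm x^2$.
\end{lemma}

\begin{proof}
For all but countably many $\theta\in[0,2\pi)$, at most one point
$\xi_\theta\in K$ has outer normal $e^{i\theta}$. The area formula for the map
$\delta n$ gives
\[
 \int\kappa f\,dm=\int\!\!\int_0^\infty f(\xi_\theta+te^{i\theta})\,dt\,d\theta,
 \qquad f\ge0,
\]
where $\theta$ runs over the normal directions. So it suffices to estimate the
integral over one ray. There $B$ is constant, $\delta=t$ and
$nR=J:=(t+B)^{-1}$.

For $x\in\cD(A^*)$ let $h(s)^2=\Re\ip{B^*e^{-sB^*}x,e^{-sB^*}x}$ with $h\ge0$.
Then $\norm h_2^2\le\norm x^2/2$. The triangle inequality for the seminorm
$(\Re\ip{B^*\cdot,\cdot})^{1/2}$ gives $v^{1/2}\le\int_0^\infty e^{-ts}h(s)\,ds$.
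As the Laplace transform is bounded on $L^2(\RR_+)$, we get
$\int_0^\infty v\,dt\lesssim\norm x^2$. Fatou's lemma extends this to all $x$.

By unitary dilation there is a positive measure $\sigma$ of mass $\norm x^2$ with
$\ip{J^jx,x}=\int_\RR(t+is)^{-j}d\sigma(s)$ for $j=1,2$. The two remaining terms
are bounded by means of the identity $2it\,J\Im J=tJ^2-\Re J+V$ and
\[
 \int_0^\infty\Bigl|\Im\frac1{t+is}\Bigr|\,dt\le\frac\pi2,\qquad
 \int_0^\infty\Bigl|\frac t{(t+is)^2}-\frac t{t^2+s^2}\Bigr|\,dt\le2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We omit the argument $\tau$ and assume that $\tau\ne0$ and that the right-hand
sides are finite.

(a) The resolvent identity gives
\[
 \frac{|CR(z)x|}{\delta(z)+|z-w|}\le\frac{|CR(w)x|}{\delta(z)}+|CR(w)R(z)x| .
\]
Squaring and integrating in $w$ shows $\cW\lesssim\cA$.

Since $V(w)\ge0$, we have
$\delta(w)\norm{R(w)^*r(z)}^2\le|\ip{R(w)^*r(z),r(z)}|$. By \eqref{eq:res} this
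implies $\delta(w)\norm{r(z)-r(w)}^2\le|z-w|\,(q(z)+|CR(w)r(z)|)$, and hence
\begin{equation}\label{eq:key}
 u(w)\le4\,(\delta(z)+|z-w|)\,\bigl(q(z)+|CR(w)r(z)|\bigr).
\end{equation}
Fix $z$ and let $t_0=\delta(z)$. Because $(t_0+B^*)(t+B^*)^{-1}\to0$ strongly,
$q(\xi(z)+tn(z))\to0$ as $t\to\infty$. Choose $t_0<t_1<\dots\to\infty$ such that
$z_j=\xi(z)+t_jn(z)$ satisfies $q(z_j)=2^{-j}q(z)$. The sets
$\Omega_j=\{w\in\Omega:t_j\le t_0+|z-w|<t_{j+1}\}$ partition $\Omega$. On
$\Omega_j$ we have
\[
 t_j+|z_j-w|\le3(t_0+|z-w|),\qquad t_{j+1}+|z_{j+1}-w|\le3t_{j+1}.
\]
The second inequality gives
$\tau(\Omega_j)\lesssim t_{j+1}^2P\tau(z_{j+1})\le2\cW/q(z_j)$. The first one and
\eqref{eq:key}, applied at $z_j$, give
\[
 \int_{\Omega_j}u(w)^2E(z,w)\,d\tau(w)\lesssim
 q(z_j)^2\tau(\Omega_j)+\cA\,q(z_j)\lesssim2^{-j}\cA\,q(z).
\]
Summation yields $\cQ\lesssim\cA$.

(b) On $D_w$ the operator $\delta^{-2}L$ is the Laplacian plus a drift of size at
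most $4/\delta(w)$. We apply the local maximum principle
\cite[Theorem~9.20]{GT} to $\pm\Re\gamma$ and $\pm\Im\gamma$, and then use
\eqref{eq:super}:
\begin{align*}
 |g(w)|^2&\lesssim\int_{D_w}(|\gamma|^2+|L\gamma|^2)\,dm\\
 &\lesssim\frac{u(w)^2}{\delta(w)^2}\int_{D_w}|\gamma/q|^2dm
 +q(w)\int_{D_w}(-Lp)\,dm .
\end{align*}
The $\tau$-integral of the first term is $\lesssim\cQ\norm x^2$, by
Lemma~\ref{lem:pot} for the measure $u^2\tau$ and Lemma~\ref{lem:bell} for
$h=P(u^2\tau)/\cQ$. For $z\in D_w$ we have $q(w)\approx u(w)^2E(z,w)/q(z)$. By
Fubini's theorem the integral of the second term is therefore
$\lesssim\cQ\int(-Lp)\,dm\lesssim\cQ\norm x^2$.

(c) By \eqref{eq:super},
\[
 |\gamma L\gamma|\,\delta^2P\tau\le\cW\,|\gamma/q|\,|L\gamma|
 \le\cW\bigl(|\gamma/q|^2(-Lq)-Lp\bigr),
\]
and Lemmas~\ref{lem:cut} and~\ref{lem:bell} apply. For the other term put
$b=(qP\tau/\cW)^{1/2}$ and $\beta=\delta b$. Then $0<\beta\le1$ and
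$\delta|\nabla\beta|\le3$. Concavity of the geometric mean and $LP\tau\le0$ give
$-Lb\ge b(-Lq)/(2q)$. Therefore
\[
 |\ip{Vx,r}|^2\delta^2P\tau\le v\,\frac{-Lq}{4\delta}\,\frac{\cW\delta^2b^2}q
 \le\cW\,v\,(-Lb).
\]
In view of \eqref{eq:first} it remains to prove
\begin{equation}\label{eq:uch}
 \int v\,(-Lb)\,dm\lesssim\norm x^2 .
\end{equation}
Let $\Psi=\beta-\beta^2/4$. Since $Lb=\delta\Delta\beta-\kappa\beta$,
\begin{equation}\label{eq:Psi}
 -\delta\Delta\Psi\ge\tfrac12(-Lb)+\tfrac12\delta|\nabla\beta|^2-\kappa .
\end{equation}
Let $Z=\ip{RVx,x}$. Lemma~\ref{lem:id} and $\db V=(\partial V)^*$ give
\[
 |Z|^2\le v\,\frac{-Lp}{4\delta},\qquad\partial v=-Z+k_1,\qquad
 \db Z=\frac{Lp}{4\delta}+k_2,
\]
with $|k_1|\le\kappa|\ip{Ux,x}|$ and $|k_2|\le\kappa|\ip{RUx,x}|$. Put
$\omega=\chi_\eps\delta$. The functions $v$ and $Z$ are locally Lipschitz, while
$\Psi$ and $\omega$ are locally $C^{1,1}$. So we may integrate by parts:
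\begin{align*}
 \tfrac14\int v\,(\Psi\Delta\omega-\omega\Delta\Psi)\,dm
 &=\Re\int\partial v\,(\omega\db\Psi-\Psi\db\omega)\,dm\\
 &=\Re\int\bigl[-2\omega Z\db\Psi-\omega\Psi\db Z
   +k_1(\omega\db\Psi-\Psi\db\omega)\bigr]dm .
\end{align*}
Here $|\Delta\omega|\le\kappa+2e_\eps/\delta$ and
$|\omega\db\Psi-\Psi\db\omega|\lesssim1$. Furthermore
\[
 |\omega\Psi\db Z|\le-Lp+\delta|k_2|,\qquad
 |2\omega Z\db\Psi|\le\tfrac18\chi_\eps v\,\delta|\nabla\beta|^2+\tfrac12(-Lp).
\]
When we insert \eqref{eq:Psi}, the terms with $|\nabla\beta|^2$ cancel, and we
are left with
\[
 \int\chi_\eps v\,(-Lb)\,dm\lesssim
 \int\bigl(-Lp+\kappa v+ve_\eps/\delta+|k_1|+\delta|k_2|\bigr)dm .
\]
Lemmas~\ref{lem:cut} and~\ref{lem:ray} and Fatou's lemma give \eqref{eq:uch}.

(d) By Lemma~\ref{lem:pot}, $\int p\,d\tau\lesssim\int p\,(-LP\tau)\,dm$. Since
$|L(\chi_\eps p)|\lesssim-Lp+pe_\eps$, Lemma~\ref{lem:cut} gives
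\[
 \int\chi_\eps p\,(-LP\tau)\,dm=-\int P\tau\,L(\chi_\eps p)\,dm
 \lesssim(\sup P\tau)\norm x^2 .
\]
This proves the estimate for $R^*$. For $R$, apply it to $A^*$, with $K$ and
$\tau$ reflected in the real axis.
\end{proof}

\section{A necessary and sufficient condition for finite-time admissibility}

\begin{theorem}\label{thm:main}
Assume that \eqref{eq:V} has an exponentially bounded solution family, that
{\rm(H)} holds and that $\dim Y<\infty$. The following are equivalent.
\begin{enumerate}
\item $C$ is finite-time admissible.
\item Condition \eqref{eq:R} holds for some $\eta>\eta_0$.
\item Condition \eqref{eq:R} holds for every $\eta>\eta_0$, with $M$ depending on
$\eta$.
\end{enumerate}
\end{theorem}

We begin with some reductions. Let $C=(C_1,\dots,C_l)$. The functional
$\widetilde C(x_1,\dots,x_l)=\sum C_jx_j$ is admissible for
$\widetilde A=A\oplus\dots\oplus A$ exactly when $C$ is admissible for $A$, and
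$\norm{\widetilde CR(z,\widetilde A)}\approx\norm{CR(z,A)}$. So we may assume
$Y=\CC$ and $C\neq0$.

Let $\nu=\nu_\eta$ be the image of the measure $|\ph(\la)/\la|^2dy$ on the line
$\la=\eta+iy$ under $\ph$. Then \eqref{eq:R} says that
\begin{equation}\label{eq:WQ}
 \cW(\nu)+\cQ(\nu)<\infty .
\end{equation}

Let $\Pi=\{\Re\la>\eta\}$ and fix $\xi_0\in\partial K$. By the Riemann--Lebesgue
lemma, $\ph(\la)\to\infty$ as $\la\to\infty$ in $\overline\Pi$. Hence
$|\ph-\xi_0|\approx|\ph|\gtrsim1$ on $\overline\Pi$. A rigid motion taking
$\xi_0$ to $0$, applied to $A$, $K$ and $\ph$, therefore changes $H$ and $\nu$
only by factors that are bounded above and below in modulus. In proving
estimates for $H$ we may thus assume that
\[
 0\in K\subset\{\Re z\le0\}.
\]
Then $-A$ is m-accretive and $\delta(t)=t$ for $t>0$.

Let $\Gamma(\la)=\log|(\la-\eta+1)/(\la-\eta-1)|$ be the Green function of $\Pi$
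with pole at $\eta+1$. Put $w_0=\ph(\eta+1)$ and
\[
 N(w)=\sum_{\la\in\Pi,\ \ph(\la)=w}\Gamma(\la),
\]
with multiplicities. The components of $\Omega$ are simply connected. By
Littlewood's inequality, $N$ is at most the Green function with pole $w_0$ of the
component containing $w_0$. So $N$ is integrable on $D_{w_0}$ and bounded outside
it. For $f$ holomorphic in $\Omega$, the Littlewood--Paley identity and a change
of variables (see \cite{Shapiro}) give
\begin{equation}\label{eq:LP}
 \norm f_\ph^2:=\frac1\pi\Bigl\|\frac{f(\ph(\la))}{\la-\eta+1}\Bigr\|_{H^2(\Pi)}^2
 =|f(w_0)|^2+\frac2\pi\int|f'|^2N\,dm ,
\end{equation}
where both sides may be infinite. For bounded $f$ we have
$\norm f_\ph^2\approx\int|f(w)/w|^2d\nu(w)$.

\begin{lemma}\label{lem:N}
The following estimates hold uniformly in the variables shown.
\begin{enumerate}
\item $\int E(z,w)\,|w|^2|w-\mu|^{-2}N(w)\,dm(w)\lesssim P\nu(z)$ for
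$z\in\Omega$ and $\mu\in K$.
\item $|z|^2N(z)\lesssim\delta(z)^2P\nu(z)$ for $z\in\Omega\setminus D_{w_0}$.
\item $|z|^2(\Re\la-\eta)\lesssim|\la|^2\delta(z)^2P\nu(z)$ for $\la\in\Pi$ and
$z=\ph(\la)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $K$ is unbounded, there is a unimodular $\zeta$ with
$K+[0,\infty)\zeta\subset K$. For $\mu\in K$, the principal powers of
$(\mu-w)/\zeta$ are thus holomorphic in $\Omega$. The function
\[
 f_z(w)=w\,\Bigl(\delta(z)^{1/4}+\bigl((\xi(z)-w)/\zeta\bigr)^{1/4}\Bigr)^{-4}
\]
is bounded and satisfies $|f_z(w)|^2\approx|w|^2E(z,w)$. Hence
$\norm{f_z}_\ph^2\approx P\nu(z)$ and $|f_z(z)|\approx|z|/\delta(z)$.

(a) For $h(w)=((\mu-w)/\zeta)^i$ we have $e^{-\pi}\le|h|\le e^\pi$ and
$|h'|=|h|/|w-\mu|$. Write $f_zh'=(f_zh)'-f_z'h$ and apply \eqref{eq:LP} to $f_zh$
and $f_z$.

(b) Identify $\Pi$ with the unit disc so that $\eta+1$ corresponds to $0$. Let
$\Theta$ be the Blaschke product formed with the zeros of $\ph-z$. Then
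$|\Theta(0)|=e^{-N(z)}$ and $f_z\circ\ph-f_z(z)\in\Theta H^2$. The squared
distance from $1$ to $\Theta H^2$ is $1-|\Theta(0)|^2$. It follows that
$(1-e^{-2N(z)})|f_z(z)|^2\le\norm{f_z}_\ph^2$, and $N$ is bounded outside
$D_{w_0}$.

(c) This is the bound for point evaluations in $H^2(\Pi)$, applied to the
function $f_z(\ph(\cdot))/(\,\cdot-\eta+1)$.
\end{proof}

The next lemma is an inequality of Hardy type. Its proof uses the usual
discretisation of a quasi-concave function, see \cite{BK}.

\begin{lemma}\label{lem:hardy}
If $\cW(\nu)<\infty$, then $\int(|F|^2+|g|^2)N\,dm\lesssim\norm x^2$.
\end{lemma}

\begin{proof}
Let $d\tau=N\,dm$. By Proposition~\ref{prop:main}(a) and (b), it suffices to show
$\cA(\tau)<\infty$. The measure $\tau$ is carried by $\{|w|\ge t_0\}$ for some
$t_0>0$. Put $\rho(t)=\int(t+|w|)^{-2}d\nu(w)\approx P\nu(t)$. Then $\rho$ is
continuous and decreases to $0$, $t^2\rho(t)$ increases, and
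$t^2\rho(t)q(t)\lesssim1$. We have
\begin{equation}\label{eq:basic}
 \int\frac{\norm y^2+\norm{wR(w)y}^2}{(s+|w|)^2}\,d\tau(w)
 \lesssim\rho(s)\norm y^2,\qquad s>0,\ y\in X .
\end{equation}
For the first summand this is Lemma~\ref{lem:N}(a) with $\mu=0$. For the second,
let $d\tau'=|w|^2(s+|w|)^{-2}d\tau$. The same lemma with $\mu=\xi(z)$ shows
$P\tau'(z)\lesssim\rho(s)$ for all $z$, and Proposition~\ref{prop:main}(d)
applies.

Suppose first that $t^2\rho(t)$ is bounded. Multiply \eqref{eq:basic} by $s^2$
and let $s\to\infty$. The claim then follows from
$F(w)=CR(1)(x+(1-w)R(w)x)$.

Now suppose that $t^2\rho(t)\to\infty$, and let $J_t=tR(t)$. From
\eqref{eq:basic} and the identity $R(w)(1-J_t)=R(t)(1-wR(w))$ we obtain
\begin{align}
 \int_{|w|\le s}|CR(w)(1-J_t)y|^2d\tau
 &\lesssim\frac{s^2\rho(s)}{t^2\rho(t)}\norm y^2,\label{eq:hi}\\
 \int_{|w|\ge s}|CR(w)J_ty|^2d\tau
 &\lesssim\frac{\rho(s)}{\rho(t)}\norm y^2.\label{eq:lo}
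\end{align}
Let $t_{j+1}$ be the least $t>t_j$ with $\rho(t)\le\rho(t_j)/4$ and
$t^2\rho(t)\ge4t_j^2\rho(t_j)$. One of the two inequalities is then an equality,
and $t_{j+1}\ge4t_j$. With $G(s)=3s^2-2s^3$ write $x=\sum_{j\ge-1}x_j$, where
\[
 x_{-1}=G(J_{t_0})x,\qquad x_j=\bigl(G(J_{t_{j+1}})-G(J_{t_j})\bigr)x
 \quad(j\ge0).
\]
The polynomials $G$ and $1-G$ have double zeros at $0$ and $1$, respectively. So
for $j\ge0$ we have $x_j=h_j(-A)x$, where $h_j$ is rational and
\[
 |h_j(z)|\lesssim\min\{1,|z|/t_j,t_{j+1}/|z|\}^2,\qquad\Re z\ge0 .
\]
The functions $h_j(z)(t_j+z)/z$ and $h_j(z)(t_{j+1}+z)/t_{j+1}$ obey the same
bound with exponent $1$. They are thus square summable in $j$, uniformly for
$\Re z\ge0$. By unitary dilation of the semigroup generated by $A$,
\[
 x_j=(1-J_{t_j})y_j=J_{t_{j+1}}y_j',\qquad
 \sum_j(\norm{y_j}^2+\norm{y_j'}^2)\lesssim\norm x^2 .
\]
For $j=-1$ only the second representation is asserted, and we put $y_{-1}=0$.

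Consider the shell $S_k=\{t_k\le|w|<t_{k+1}\}$, $k\ge0$. Use \eqref{eq:hi} for
$j>k$ and \eqref{eq:lo} for $j<k$. For $j=k$, use whichever of the two has
quotient $4$. This gives
\[
 \norm{CR(\cdot)x_j}_{L^2(S_k,\tau)}\lesssim2^{-|j-k|}(\norm{y_j}+\norm{y_j'}).
\]
Young's inequality for sequences finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). For large $\eta$, Plancherel's theorem gives
$\cA(\nu_\eta)<\infty$. Proposition~\ref{prop:main}(a) yields \eqref{eq:WQ}.

(b)$\Rightarrow$(c). The Schwarz--Pick lemma and Koebe's theorem give
\[
 |\ph'(\la)|\le\frac{2\,\delta(\ph(\la))}{\Re\la-\eta_0}.
\]
As functions of $w$, the logarithms of $\delta(w)$, $q(w)$, $|w-\xi_0|$ and
$\delta(z)+|z-w|$ have gradients of size at most $2/\delta(w)$. Changing $\eta$
therefore changes the integrand of \eqref{eq:R} by a factor that is bounded above
and below, uniformly in $y$ and $z$.

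(c)$\Rightarrow$(a). Fix $\eta$ and assume \eqref{eq:WQ}. We have
\begin{equation}\label{eq:err}
 \int\bigl(|\partial g-\tfrac n2F'|^2+|\gamma L\gamma|\bigr)|w|^2N\,dm
 \lesssim\norm x^2 .
\end{equation}
Outside $D_{w_0}$ this follows from Proposition~\ref{prop:main}(c) and
Lemma~\ref{lem:N}(b). On $D_{w_0}$ the bracket is $\lesssim\norm x^2$ and $N$ is
integrable.

Put $h(w)=\bar wg(w)$ and $\Psi=|h|^2$; both are locally $C^{1,1}$. We have
\[
 \partial h=\bar w\,\partial g,\qquad
 \Delta h=4\,\partial g+\bar w\Delta g,\qquad
 \delta\Delta g=L\gamma+\kappa g .
\]
Since $\kappa\ge0$, it follows that
\begin{equation}\label{eq:lap}
\begin{split}
 \Delta\Psi&\ge4|w\,\partial g|^2-8|g|\,|w\,\partial g|-2|w|^2|\gamma L\gamma|\\
 &\ge2|w\,\partial g|^2-8|g|^2-2|w|^2|\gamma L\gamma| .
\end{split}
\end{equation}
For $T\ge2$ let $\Gamma_T$ and $\omega_T$ be the Green function and the harmonic
measure, with pole $\eta+1$, of the half-disc
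$\Pi_T=\Pi\cap\{|\la-\eta|<T\}$. As $\Psi\ge0$, Green's formula gives
\begin{equation}\label{eq:green}
 \frac1{2\pi}\int_{\Pi_T}(\Delta\Psi)(\ph)\,|\ph'|^2\,\Gamma_T\,dm
 \le\int_{\partial\Pi_T}\Psi(\ph)\,d\omega_T .
\end{equation}
On the diameter, $d\omega_T\le dy/(\pi(1+y^2))$. By
Proposition~\ref{prop:main}(b), this part of the boundary contributes
$\lesssim\int|g|^2d\nu\lesssim\norm x^2$. On the semicircle, reflection of the
Poisson kernel of the disc shows
$d\omega_T\lesssim(\Re\la-\eta)T^{-3}|d\la|$. Moreover $|g|^2\le q\norm x^2$, so
Lemma~\ref{lem:N}(c) and $\cW(\nu)<\infty$ give
\[
 \Psi(\ph(\la))\lesssim\frac{|\la|^2}{\Re\la-\eta}\norm x^2 .
\]
Thus the right-hand side of \eqref{eq:green} is $\lesssim\norm x^2$, uniformly in
$T$.

Insert \eqref{eq:lap} into \eqref{eq:green}. Since $\Gamma_T\le\Gamma$, the two
negative terms are controlled by Lemma~\ref{lem:hardy} and \eqref{eq:err}. As
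$\Gamma_T\uparrow\Gamma$, we obtain
$\int|w\,\partial g|^2N\,dm\lesssim\norm x^2$. By \eqref{eq:err} the same bound
holds for $wF'$, and by Lemma~\ref{lem:hardy} it holds for $(wF)'=wF'+F$. Now
\eqref{eq:LP} shows
\begin{equation}\label{eq:H2}
 \norm{CH(\cdot)x}_{H^2(\Pi)}\approx\norm{wF}_\ph\lesssim\norm x .
\end{equation}
The Paley--Wiener theorem and uniqueness of the Laplace transform give
$\int_0^\infty e^{-2\eta t}|CS(t)x|^2dt\lesssim\norm x^2$ for $x\in\cD(A)$.
\end{proof}

By \eqref{eq:H2} and Proposition~\ref{prop:main}(a), a scalar $C$ is also
finite-time admissible if and only if $\cA(\nu_\eta)<\infty$, for any prescribed
$\eta>\eta_0$.

Because \eqref{eq:R} involves only sizes, admissibility can be transferred
between unrelated operators, and between nearby kernels.

\begin{corollary}\label{cor:comp}
Let two systems $(A_j,C_j)$, $j=1,2$, satisfy the hypotheses of
Theorem~\ref{thm:main} with the same kernel and the same set $K$. Suppose that
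$\norm{C_1R(z,A_1)}\lesssim\norm{C_2R(z,A_2)}$ on $\Omega$. If $C_2$ is
finite-time admissible, then so is $C_1$.
\end{corollary}

\begin{proof}
The resolvent norm of the direct sum is comparable to that of the second system.
So the direct sum satisfies \eqref{eq:R}.
\end{proof}

\begin{corollary}\label{cor:ker}
Let two kernels $a_1,a_2$ satisfy the hypotheses of Theorem~\ref{thm:main} with
the same $A$, $K$ and $\eta_0$. If $|\ph_1-\ph_2|\le\frac12\delta(\ph_1)$ on some
line $\Re\la=\eta>\eta_0$, then they have the same finite-time admissible
observation operators with finite-dimensional output.
\end{corollary}

\begin{proof}
The two integrands in \eqref{eq:R} are comparable, by the gradient bounds used in
the proof of (b)$\Rightarrow$(c).
\end{proof}

\section{Examples}

In this section $K$ is the closed left half-plane and $\eta=1$. Thus $A$
generates a contraction semigroup, $\Omega=\CC_+$ and $\delta(z)=\Re z$. As
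before, we may take $Y=\CC$ in the proofs. By \eqref{eq:res},
\[
 q(w)E(z,w)\lesssim q(z)E(z,w)+\norm{R(w)^*r(z)}^2,
\]
so Proposition~\ref{prop:main}(d) gives
\begin{equation}\label{eq:lin}
 P(q\tau)\lesssim(\sup P\tau)\,q .
\end{equation}

\subsection*{The Cauchy problem}
For $a\equiv1$, the measure $\nu$ is arc length on $\Re w=1$, and
$P\nu(z)\approx(1+\Re z)^{-1}$. By \eqref{eq:res}, $\cW(\nu)$ is finite exactly
when $u$ is bounded on $\Re z\ge1$. In that case $u^2\lesssim q$ on the line, and
\eqref{eq:lin} gives $\cQ(\nu)<\infty$. We recover the finite-time form of the
theorem of \cite{JP01}. For the kernels $1+1*k$ of \cite{JP07} one has
$\ph(\la)=\la+O(1)$ on a right half-plane, so Corollary~\ref{cor:ker} leads to
the same test.

\subsection*{An equation of distributed order}
Consider
\begin{equation}\label{eq:do}
 \int_0^1D_t^\alpha x(t)\,d\alpha=Ax(t),\qquad x(0)=x_0,
\end{equation}
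with Caputo derivatives $D_t^\alpha$. This is \eqref{eq:V} with
$\ph(\la)=\int_0^1\la^\alpha d\alpha=(\la-1)/\log\la$. The kernel is completely
monotone, so a bounded solution family exists by subordination
\cite[Section~4]{Pruess}. The kernel is not sectorial of any angle less than
$\pi/2$, so the transfer theorem of \cite{HJ} does not apply. Put
$\ell(z)=\log(2+|z|)$ and $\varrho(z)=(1+|z|)/\ell(z)$.

\begin{proposition}
Let $A$ generate a contraction semigroup on a Hilbert space and let
$\dim Y<\infty$. Then $C$ is finite-time admissible for \eqref{eq:do} if and only
if there is a constant $M$ with
\[
 \Re z\,\norm{CR(z,A)}^2\le M\,\ell(z)\qquad\text{whenever }\Re z\ge\varrho(z).
\]
\end{proposition}

\begin{proof}
On $\Re\la=1$ the integral formula for $\ph$ gives
\[
 |\ph|\approx\frac{|\la|}{\ell(\la)},\qquad
 \Re\ph\approx\frac{|\la|}{\ell(\la)^2},\qquad
 \Re\ph'\approx\frac1{\ell(\la)} .
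\]
So the curve $w=\ph(1+iy)$ can be parametrised by $s=\Im w$. On it,
$|w|\approx1+|s|$, $\Re w\approx\varrho(w)$ and $d\nu\approx ds/\ell(w)$. Since
$\varrho$ is Lipschitz, $E(z,w)\approx(\Re z+\varrho(z)+|s-\Im z|)^{-2}$.
Splitting the integral at $|s|=|z|^{1/2}$, we find
\[
 P\nu(z)\approx\frac1{\ell(z)\,(\Re z+\varrho(z))}.
\]
Thus $\cW(\nu)<\infty$ implies the stated condition. For the converse, let
$\Re z<\varrho(z)$, and move $z$ to the right up to the first point $z'$ with
$\Re z'=\varrho(z')$. Then $1+|z'|\approx1+|z|$, and
$(\Re z)^2q(z)\le(\Re z')^2q(z')$ by \eqref{eq:res}. So the stated condition is
equivalent to $\cW(\nu)<\infty$.

It remains to deduce $\cQ(\nu)<\infty$. On the curve we have $u\lesssim\ell$. For
$t\ge1$ let $\tau_t$ be the measure $\Re w\,ds$ on the part
$t/4\le|w|\le t^4$ of the curve. Then $P\tau_t(z)\lesssim1$ uniformly. Indeed,
the range $|s|\le2|\Im z|+2$ contributes $O(1)$, and the rest contributes at most
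a multiple of $\int_{t/4\le|w|\le t^4}ds/(|w|\ell(w))\lesssim1$. As
$u^2d\nu\lesssim q\,\Re w\,ds$, estimate \eqref{eq:lin} shows
\begin{equation}\label{eq:zone}
 \int_{t/4\le|w|\le t^4}u(w)^2E(z,w)\,d\nu(w)\lesssim q(z).
\end{equation}
Fix $z$ and put $T=2+|z|$ and $Z=2+T^2q(z)$. By \eqref{eq:res},
$q(z)\gtrsim T^{-2}$, so $q(z)\approx Z/T^2$. After using \eqref{eq:zone} with
$t=T$ and $t=Z^{1/2}$, three ranges of $w$ are left in $P(u^2\nu)(z)$.
\begin{itemize}
\item The range $|w|>T^4$ contributes
$\lesssim\int_{|w|>T^4}\ell\,|w|^{-2}ds\lesssim T^{-2}$.
\item The range $|w|<\min\{Z^{1/2},T/4\}$ contributes
$\lesssim T^{-2}\int_{|w|<Z^{1/2}}\ell\,ds\lesssim Z/T^2$.
\item For $Z^2<|w|<T/4$, \eqref{eq:res} gives $u(w)\lesssim Z/\Re w$. This range
contributes $\lesssim T^{-2}Z^2\int_{|w|>Z^2}\ell\,|w|^{-2}ds\lesssim Z/T^2$.
\end{itemize}
Hence $\cQ(\nu)<\infty$, and Theorem~\ref{thm:main} applies.
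\end{proof}

\subsection*{A kernel without a pointwise test}
In the examples above, $\cW(\nu)<\infty$ was enough. We now choose $\ph$ so that,
at high frequencies, $\nu$ resembles a weighted area measure. The mechanism is
the one behind the failure of the box condition for Dirichlet-type spaces
\cite{Stegenga}, which Wynn \cite{Wynn} used for weighted admissibility. By a
\emph{diagonal system} we mean a diagonal operator $A$ on $\ell^2$ with
eigenvalues in $K$, together with a scalar observation operator.

\begin{proposition}
There is a continuous real kernel $a$ with $a(0)=1$ and $\Re\ahut>0$ on $\CC_+$
for which every diagonal system is well-posed and the following holds.
\begin{enumerate}
\item Some diagonal system satisfies $\cW(\nu)<\infty$ but is not finite-time
admissible.
\item There is no function $h:\CC_+\to[0,\infty)$ such that finite-time
admissibility of diagonal systems is equivalent to
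$\sup_zh(z)\norm{CR(z,A)}<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The kernel.} Let $b_{k,\pm}(\la)=k^3/(k^3+\la\mp i2^k)$ and
\[
 \ph(\la)=\la+\psi(\la),\qquad
 \psi(\la)=\sum_{k\ge1}\sum_\pm
 k^2\bigl(b_{k,\pm}(\la)-b_{k,\pm}(\la)^2e^{-\la/k}\bigr).
\]
On $\CC_+$ we have $\Re b_{k,\pm}\ge|b_{k,\pm}|^2$, and so $\Re\psi\ge0$. The
terms with $2^k\notin[|\la|/2,2|\la|]$ are $O(k^52^{-k})$. Hence
$|\psi(\la)|\lesssim\ell(\la)^2$. On each half-plane $\Re\la\ge\eps>0$ we get
$1/\ph-1/\la=O(\ell(\la)^2|\la|^{-2})$. Thus $1/\ph=\ahut$ for a continuous real
kernel of subexponential growth with $a(0)=1$.

For $\mu\in K$, the solution of the scalar equation with $A=\mu$ has Laplace
transform $(1+\psi/\la)/(\ph-\mu)$. The function $1/(\ph-\mu)$ has positive real
part and is asymptotic to $1/\la$ as $\la\to+\infty$. By Herglotz's theorem it is
the Laplace transform of a continuous function bounded by $1$. Moreover,
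$\psi/\la\in H^2(\Re\la>1)$. So the scalar solutions are continuous and
exponentially bounded, uniformly in $\mu$. This gives well-posedness.

\emph{Rescaling.} Let $\nu^k$ be $k^{-2}$ times the image of $\nu$ under
$w\mapsto(w-i2^k)/k^2$. With $\la=1+i(2^k+k^2s)$,
\[
 \int f\,d\nu^k=\int_\RR f(w_k(s))\Bigl|\frac{\ph(\la)}\la\Bigr|^2ds,\qquad
 w_k(s)=is+\frac{1+\psi(\la)}{k^2}.
\]
Locally uniformly in $s$, as $k\to\infty$,
\[
 \ph(\la)/\la\to1,\qquad w_k(s)=is+1-e^{-i(2^k/k+ks)}+o(1).
\]
For all $s$ and $k$ we have $|\ph(\la)/\la|\lesssim1$ and
$|w_k(s)-is|\lesssim\ell(s)^2$. Averaging over the rapidly rotating phase shows
that $\int f\,d\nu^k\to\int f\,d\nu^\infty$ for every continuous $f$ on
$\overline{\CC_+}$ with $f(w)=O(|w|^{-2})$ at infinity, where
\[
 d\nu^\infty(t+is)=\frac{dt\,ds}{\pi\sqrt{t(2-t)}},\qquad0<t<2 .
\]
In particular $P\nu^k\to P\nu^\infty$ pointwise. The convergence is locally
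uniform by the gradient bound of Lemma~\ref{lem:pot}, and
$P\nu^\infty(z)\lesssim(\Re z)^{-1/2}$.

\emph{Proof of} (a). Let $I_j=\{\sum_{l=1}^jc_l4^{-l}:c_l\in\{0,3\}\}$. Let $A_j$
be the diagonal matrix with eigenvalues $-4^{-j}+is$, $s\in I_j$, and let $C_j$
be the row with all entries $2^{-j/2}$. An interval of length $t\ge4^{-j}$
contains $O(2^jt^{1/2})$ points of $I_j$. So the function $q_j$ of this system
satisfies
\[
 q_j(z)\lesssim(\Re z+4^{-j})^{-3/2},\qquad\text{and}\qquad
 q_j(z)\lesssim|z|^{-2}\quad\text{for }|z|\ge4 .
\]
For $1\le l\le j$ and $s\in I_l$ consider the square
$(4^{-l},2\cdot4^{-l})\times(s,s+4^{-l})$. These squares are disjoint. Each of
the $2^l$ squares of generation $l$ has $\nu^\infty$-measure $\approx8^{-l}$, and
$u_j\gtrsim2^l$ on it. Hence $\int u_j^2d\nu^\infty\gtrsim j$.

Choose $k=k(j)$ so large that $\int u_j^2d\nu^k\gtrsim j$ and that
$P\nu^k(z)\lesssim(\Re z)^{-1/2}$ for $|z|\le5$, $\Re z\ge4^{-j}$. Since $V\ge0$,
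we have $u_j\le|C_jR(\cdot,A_j)C_j^*|$. As $\norm{C_j}=1$, the system $(A_j,C_j)$
has $\cA(\nu^k)\gtrsim j$. On the other hand, the triangle inequality gives
\[
 \delta(z)^2P\nu^k(z)\lesssim(\delta(z')+|z-z'|)^2P\nu^k(z'),
 \qquad z,z'\in\CC_+ .
\]
Take $z'=z+4^{-j}$ if $|z|\le4$, and $z'=1$ otherwise. This shows
$\cW(\nu^k)\lesssim1$, uniformly in $j$.

By scaling, the system $(i2^k+k^2A_j,\,kC_j)$ has $\cA(\nu)\gtrsim j$ and
$\cW(\nu)\lesssim1$. Form the direct sum of these operators for $j=8^l$,
$l\ge1$, and add their outputs with weights $2^{-l}$. The function $q$ of the sum
is the sum of the individual ones with weights $4^{-l}$. So $\cW(\nu)<\infty$,
and in particular $C$ is bounded on $\cD(A)$. But $\cA(\nu)\gtrsim2^l$ for every
$l$. By the observation after Theorem~\ref{thm:main}, $C$ is not finite-time
admissible.

\emph{Proof of} (b). Suppose that every admissible diagonal system passes the
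test given by $h$. We claim that $h\lesssim\delta\,(P\nu)^{1/2}$. If not, choose
$z_l$ with $h(z_l)\ge4^l\delta(z_l)P\nu(z_l)^{1/2}$. Consider the diagonal system
with eigenvalues $-\bar z_l$ and observation coefficients
$2^{-l}P\nu(z_l)^{-1/2}$. It satisfies
$\cA(\nu)\le\int q\,d\nu\lesssim\sum4^{-l}$, so it is admissible. Yet
$h(z_l)\norm{CR(z_l,A)}\ge2^{l-1}$, a contradiction. By the claim, the
non-admissible system from (a) passes the test as well.
\end{proof}

\end{document}
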